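\documentclass[twoside]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calW}{\mathcal{W}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\ET}{\mathrm{ET}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\e}{\varepsilon}
\newcommand{\Let}{\triangleq}
\DeclareMathOperator{\dist}{dist}

\title{Kantorovich--Rubinstein Duality of Every Order\\
for Measures on a Graph or a Metric Space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
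\maketitle

\begin{abstract}
Optimal transport (OT) of order one owes much of its tractability to the
Kantorovich--Rubinstein duality, which expresses it through a single Lipschitz
critic. At order $p>1$, the dual has two potentials constrained at every pair of
points, and \citet{le2023} identified this difference as the obstacle to
extending critic-based methods for measures on trees and graphs. In this work, we
determine how many Lipschitz critics order $p$ requires. We prove that (i) on
every graph, and on every complete separable metric space,
$\lfloor p\rfloor+1$ real critics composed with two \emph{fixed} functions recover
the $p$-order Wasserstein distance up to a factor depending only on $p$, and so do
\emph{two} critics with values in trees; (ii) neither $\lfloor p\rfloor$ real
critics nor one tree-valued critic can do so, whatever the objective; and (iii)
the factor drops to $1+\e$ with a number of critics that is polynomial in $1/\e$
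and independent of the space. In particular, \emph{three} real critics are
necessary and sufficient for the quadratic cost. With $k\le p$ real critics, the
worst-case loss on $n$ points is $n^{(p-k)/p^2+o(1)}$, and it is at least of order
$\log n$ when $k=p$. The duality also holds for \emph{unbalanced} measures on a
graph.
\end{abstract}

\section{INTRODUCTION}

Optimal transport (OT) compares measures through the geometry of their supports,
and it is a standard tool in probability, statistics and machine learning
\citep{villani2009}. At order one, it has the Kantorovich--Rubinstein (KR) form
\begin{equation}\label{eq:KR}
\calW_1(\mu,\nu)=\sup\Big\{\int f\,\dd\mu-\int f\,\dd\nu:\
f \text{ is $1$-Lipschitz}\Big\}.
\end{equation}
The function $f$ is called a \emph{critic}. This formula underlies Wasserstein
generative models \citep{arjovsky2017}, the description of transport inequalities
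by concentration \citep{bobkov1999}, and closed-form transport on a tree, for
balanced measures \citep{le2019} and for unbalanced ones \citep{le2021}.

One limitation of \eqref{eq:KR} is that it is specific to \emph{order one}. For
$p>1$, the dual involves two potentials with
$\varphi(x)-\psi(y)\le d(x,y)^p$ for all $x,y$, and this constraint cannot be
checked edge by edge on a graph. \citet[\S3]{le2023} point to this change in the
duality as the reason why their tree techniques are not known to reach the
$p$-order Wasserstein distance $\calW_p$. Following \citet{le2022}, they keep a
single critic and bound its derivative in an $L^{p'}$ norm. The resulting
unbalanced Sobolev transport (UST) has a closed form, but it is a different
distance from $\calW_p$.

Another way to keep a Lipschitz critic is to compute $\calW_p$ between the images
of the two measures, and then to maximize over the critic. Linear critics give the
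max-sliced and projection robust distances \citep{deshpande2019,paty2019}.
Nonlinear real critics give the generalized max-sliced and observable distances
\citep{kolouri2019,dossantos2026}. One can also replace the line by a tree, in the
spirit of \citet{le2019}. Linear projections onto lines do not yield a distance
equivalent to $\calW_p$ \citep{kitagawa2023,hopper2024}. To our knowledge, it was
not known whether any bounded number of arbitrary Lipschitz critics does.

We settle this question for every $1<p<\infty$. There are three contributions:
\begin{itemize}
\item we prove a \emph{KR duality of order $p$}. For $k=\lfloor p\rfloor+1$, there
are fixed functions $\Phi,\Psi:\R^k\to\R$ and a constant $\kappa_p>0$ such that,
on every complete separable metric space $X$,
\[
\kappa_p\,\calW_p^p(\mu,\nu)\le
\sup_{f:X\to\R^k\ 1\text{-Lipschitz}}
\Big[\int\Phi\circ f\,\dd\mu-\int\Psi\circ f\,\dd\nu\Big]
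\le \calW_p^p(\mu,\nu).
\]
A product of two trees can replace $\R^k$, and the formula extends to the entropy
partial transport (EPT) of order $p$ on a graph;
\item we show that these numbers of critics are \emph{optimal}, and we find the
exponent of the loss when fewer are used. For one real or tree-valued critic and
$n$ support points, the worst-case loss has exact order $n^{(p-1)/p^2}$;
\item we show that $O_p(\e^{-p-1}\log(1/\e))$ real critics recover $\calW_p$ with
relative error $\e$, and that a polynomial dependence on $1/\e$ is necessary.
\end{itemize}
For example, any two measures on any graph, or in any dimension, can be sent to
$\R^3$ by a $1$-Lipschitz map that preserves their $\calW_2$ distance up to a
universal factor. This is false with $\R^2$ in place of $\R^3$.

We fix notations in \S\ref{sec:pre} and regularize the dual potentials in
\S\ref{sec:reg}. The duality is presented in \S\ref{sec:duality}, and its
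optimality and consequences in \S\ref{sec:prop}. We conclude in
\S\ref{sec:conclusion}. All proofs are given in Appendix~\S\ref{app:proofs}.

\section{PRELIMINARIES}\label{sec:pre}

This section describes the setting and recalls the two dual formulas that we use.

Throughout, $1<p<\infty$ and $p'=p/(p-1)$. We write $(X,d)$ for a complete
separable metric space and $\calM(X)$ for its finite nonnegative Borel measures.
The leading example is a finite connected graph $\G$ with positive edge lengths,
including all points on its edges, with the shortest-path metric. We need neither
a root node nor uniqueness of shortest paths.

A pair $(\varphi,\psi)$ of real functions on $X$ is \emph{admissible} (of order
$p$) if
\[
\varphi(x)-\psi(y)\le d(x,y)^p\qquad\forall x,y\in X.
\]
For $\mu,\nu\in\calM(X)$ of equal mass, $\calW_p^p(\mu,\nu)$ is the infimum of
$\int d^p\,\dd\gamma$ over their couplings $\gamma$. The Kantorovich duality
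\citep[Theorem~5.10]{villani2009} states that
\begin{equation}\label{eq:Kdual}
\calW_p^p(\mu,\nu)=\sup\Big\{\int\varphi\,\dd\mu-\int\psi\,\dd\nu:\
(\varphi,\psi)\text{ admissible, bounded and continuous}\Big\}.
\end{equation}

For $\mu,\nu\in\calM(\G)$ of arbitrary masses and continuous weights
$w_1,w_2:\G\to[0,\infty)$, the EPT of order $p$ is
\[
\ET_p(\mu,\nu)\Let\inf_{\gamma_1\le\mu,\ \gamma_2\le\nu}
\Big[\int d^p\,\dd\gamma+\int w_1\,\dd(\mu-\gamma_1)
+\int w_2\,\dd(\nu-\gamma_2)\Big],
\]
where $\gamma_1,\gamma_2$ are the marginals of $\gamma\in\calM(\G\times\G)$. This
is the problem of \citet[\S3]{le2023} with cost $d^p$; up to an additive constant,
their two scalar parameters can be absorbed into $d$, $w_1$ and $w_2$. Their
Theorem~3.1, together with weak duality, gives
\begin{equation}\label{eq:ETdual}
\ET_p(\mu,\nu)=\sup\Big\{\int\varphi\,\dd\mu-\int\psi\,\dd\nu:\
(\varphi,\psi)\text{ admissible and integrable},\
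\varphi\le w_1,\ \psi\ge-w_2\Big\}.
\end{equation}

By a \emph{tree} we mean a real tree (see Appendix~\S\ref{app:review}); the line
$\R$ is one. Products carry the maximum metric, and $|\cdot|$ is the maximum norm
on $\R^k$. Thus a $1$-Lipschitz map into $\R^k$ is a list of $k$ real
$1$-Lipschitz critics. For a separable metric space $Y$ and measures of equal
mass, let
\[
\calL_p^Y(\mu,\nu)\Let\sup\big\{\calW_p(f_\sharp\mu,f_\sharp\nu):\
f:X\to Y\text{ is $1$-Lipschitz}\big\}\le\calW_p(\mu,\nu),
\]
where $f_\sharp$ denotes the push-forward. By the gluing lemma, every coupling of
$f_\sharp\mu$ and $f_\sharp\nu$ is the image of a coupling of $\mu$ and $\nu$.
Hence, for bounded Borel functions $\varphi,\psi$,
\begin{equation}\label{eq:weak}
\varphi(x)-\psi(y)\le d_Y(f(x),f(y))^p\ \ \forall x,y
\quad\Longrightarrow\quad
\int\varphi\,\dd\mu-\int\psi\,\dd\nu\le\calW_p^p(f_\sharp\mu,f_\sharp\nu).
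\end{equation}
Finally, $\dist(K,K')$ is the infimum of the distances between a point of $K$ and
a point of $K'$.

\section{REGULARIZED POTENTIALS}\label{sec:reg}

An admissible pair is the same thing as a family of intervals
$[\varphi(x),\psi(x)]$ in which the intervals at $x$ and $y$ are at distance at
most $d(x,y)^p$. At order one, every interval can be shrunk to a point, which
gives \eqref{eq:KR}. This is impossible for $p>1$, because a function with
$|u(x)-u(y)|\le d(x,y)^p$ is constant along each edge. In this section, we show
that the intervals can still be shrunk by any prescribed ratio around suitable
centers, at the price of a constant factor. The tool is the classical sup- and
inf-convolution \citep{lasry1986}.

\begin{lemma}[Regularization]\label{lm:reg}
Let $(\varphi,\psi)$ be admissible and $A\ge2^p$. Define
\[
a(x)\Let\sup_{z\in X}\big[\varphi(z)-A\,d(x,z)^p\big],\qquad
b(x)\Let\inf_{z\in X}\big[\psi(z)+A\,d(x,z)^p\big],
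\]
and set $u\Let(a+b)/2$ and $\rho\Let(b-a)/2$. Then for all $x,y\in X$:
\begin{enumerate}
\item[i)] $\varphi\le a\le b\le\psi$.
\item[ii)] With $r(x)\Let(4\rho(x)/A)^{1/p}$, both $b(y)-b(x)$ and $a(x)-a(y)$ are
at most $A\big[(r(x)+d(x,y))^p-r(x)^p\big]$.
\item[iii)] For each $\eta>0$ there is $C_\eta\ge1$, depending only on $p$ and
$\eta$, such that
\[
|u(x)-u(y)|\le\eta\,[\rho(x)+\rho(y)]+A\,C_\eta\,d(x,y)^p.
\]
\item[iv)] If $0<\e<1/2$ and $A\ge\e^{1-p}$, then
$a(x)-b(y)\le(1-2\e)^{-p}d(x,y)^p$.
\end{enumerate}
\end{lemma}

On a graph, part ii) already gives a constraint of Sobolev type. Let
$\mathbb S_p$ be the set of pairs $(a,b)$ of Lipschitz functions on $\G$ whose
derivatives along the edges satisfy
\[
\max\{|a'|,|b'|\}^{p'}\le b-a\quad\text{almost everywhere}.
\]
This set is convex, and its constraint can be checked on each edge separately.

\begin{proposition}[Sobolev form]\label{prop:sobolev}
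For all $\mu,\nu\in\calM(\G)$,
\[
(4p)^{-p}\,\ET_p(\mu,\nu)\le
\sup_{(a,b)\in\mathbb S_p}\Big[\int\min\{a,w_1\}\,\dd\mu
-\int\max\{b,-w_2\}\,\dd\nu\Big]\le\ET_p(\mu,\nu).
\]
For equal masses, the same bounds hold for $\calW_p^p$ with the objective
$\int a\,\dd\mu-\int b\,\dd\nu$.
\end{proposition}

The constraint in $\mathbb S_p$ still couples the two functions. In the next
section, we use part iii) to replace it by plain Lipschitz constraints.

\section{KANTOROVICH--RUBINSTEIN DUALITY OF ORDER $p$}\label{sec:duality}

Differences of potentials scale like $d^p$, whereas differences of critics scale
like $d$. We convert one into the other with a curve along which distance grows
like the $p$-th root of time.

\begin{definition}[Target of order $p$]\label{def:target}
A target of order $p$ is a finite product $Y$ of separable trees, with a curve
$\Gamma:\R\to Y$ and a constant $L$ such that
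\begin{equation}\label{eq:curve}
3^{p-1}|s-t|\le d_Y(\Gamma(s),\Gamma(t))^p\le L^p|s-t|\qquad\forall s,t\in\R.
\end{equation}
Its two output functions are
\[
\Phi(z)\Let\sup_{t\in\R}\big[t-d_Y(z,\Gamma(t))^p\big],\qquad
\Psi(z)\Let\inf_{t\in\R}\big[t+d_Y(z,\Gamma(t))^p\big].
\]
\end{definition}

The factor $3^{p-1}$ is only a normalization of the time parameter.

\begin{lemma}[Two targets]\label{lm:targets}
The following are targets of order $p$, with $L$ depending only on $p$:
\begin{enumerate}
\item[i)] $\R^k$, for every integer $k>p$ \citep{assouad1983};
\item[ii)] a product of two trees.
\end{enumerate}
\end{lemma}

In ii), the two trees are coded by a Weierstrass-type function and by its
negative. We now state the main result. The target and its output functions do not
depend on $X$ or on the measures.

\begin{theorem}[Potentials from Lipschitz critics]\label{thm:main}
Let $Y$ be a target of order $p$. There is $\kappa\in(0,1]$, depending only on $p$
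and $L$, such that on every metric space $X$:
\begin{enumerate}
\item[i)] for every $1$-Lipschitz $f:X\to Y$, the pair
$(\Phi\circ f,\Psi\circ f)$ is admissible;
\item[ii)] for every admissible pair $(\varphi,\psi)$, there is a $1$-Lipschitz
$f:X\to Y$ with
\[
\kappa\varphi\le\Phi\circ f\qquad\text{and}\qquad\Psi\circ f\le\kappa\psi.
\]
\end{enumerate}
\end{theorem}

Since the comparison is pointwise, it applies to balanced and unbalanced problems
alike.

\begin{corollary}[KR duality of order $p$]\label{cor:KR}
Let $Y$ and $\kappa$ be as in Theorem~\ref{thm:main}, and let $f$ range over the
$1$-Lipschitz maps into $Y$.
\begin{enumerate}
\item[i)] If $\mu,\nu\in\calM(X)$ have equal mass, then
$\kappa^{1/p}\calW_p(\mu,\nu)\le\calL_p^Y(\mu,\nu)\le\calW_p(\mu,\nu)$. If they
also have finite $p$-th moments, then
\[
\kappa\,\calW_p^p(\mu,\nu)\le
\sup_f\Big[\int\Phi\circ f\,\dd\mu-\int\Psi\circ f\,\dd\nu\Big]
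\le\calW_p^p(\mu,\nu).
\]
\item[ii)] If $\mu,\nu\in\calM(\G)$ have arbitrary masses, then
\[
\kappa\,\ET_p(\mu,\nu)\le
\sup_f\Big[\int\min\{\Phi\circ f,w_1\}\,\dd\mu
-\int\max\{\Psi\circ f,-w_2\}\,\dd\nu\Big]\le\ET_p(\mu,\nu).
\]
\end{enumerate}
\end{corollary}

Part ii) is an order-$p$ counterpart of the dual formula for the graph metric in
\citet[Corollary~3.2]{le2023}. With more critics, the comparison between
$\calL_p^{\R^k}$ and $\calW_p$ becomes almost exact, uniformly over all spaces.

\begin{theorem}[Almost exact duality]\label{thm:eps}
For each $0<\e\le1/2$ there is $k=O_p(\e^{-p-1}\log(1/\e))$ with the following
property. For every admissible pair on every metric space $X$, there is a
$1$-Lipschitz $f:X\to\R^k$ such that
\[
(1-\e)^p\,[\varphi(x)-\psi(y)]\le|f(x)-f(y)|^p\qquad\forall x,y\in X.
\]
Consequently, $(1-\e)\calW_p\le\calL_p^{\R^k}\le\calW_p$.
\end{theorem}

\textbf{Related work.} We compare these results with three lines of research.

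\textbf{$\bullet$ Relation with Sobolev transport \citep{le2022,le2023}.} UST uses
one critic with an integral bound on its derivative. For $p>1$, its known
comparison with $\calW_p$ is a one-sided bound on trees, with constants that
depend on the tree \citep[Proposition~5.3]{le2023}. Two-sided comparisons of
$\calW_2$ with a negative Sobolev norm require bounds on the densities
\citep{peyre2018}. Our bounds are two-sided, and their constants depend on neither
the space nor the measures. Unlike UST, our formulas are not in closed form.

\textbf{$\bullet$ Relation with sliced distances.} Recent sharp or nearly sharp
comparisons between $\calW_p$ and its sliced variants concern linear projections
\citep{nilesweed2026,zighem2026}. They involve a H\"older exponent or a factor
that depends on the supports. The subspace robust distance of \citet{paty2019} is
equivalent to $\calW_2$, with a factor that grows with the dimension. The quantity
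$\calL_p^{\R}$ corresponds to the observable distance of \citet{dossantos2026}; we
find its exact worst-case loss in \S\ref{sec:prop}.

\textbf{$\bullet$ Relation with metric embeddings.} For large $p$,
Lemma~\ref{lm:targets}~ii) also follows from \citet{lang2005}. The lacunary sums
behind Theorem~\ref{thm:eps} follow the method of \citet{assouad1983} and its
almost isometric version by \citet{harpeled2006}. Those results embed a power of
the metric and require a space of finite dimension. Here $X$ is arbitrary, and $f$
preserves only the distances that one dual solution certifies.

\section{PROPERTIES OF THE DUALITY}\label{sec:prop}

In this section, we show that the numbers of critics in Lemma~\ref{lm:targets}
cannot be reduced. We then give a consequence for transport inequalities.

For $n\ge2$, let $D_{p,k}(n)$ be the supremum of $\calW_p/\calL_p^{\R^k}$ over all
spaces $X$ and all distinct measures of equal mass whose supports together have at
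most $n$ points. Define $D_{p,\mathrm{tree}}(n)$ in the same way from
$\calL_p^{\mathrm{tree}}\Let\sup_T\calL_p^T$, where $T$ ranges over all separable
trees.

\begin{theorem}[Loss with fewer critics]\label{thm:sharp}
There are positive constants $c,C$ depending only on $p$, and $C_\e$ depending
only on $p$ and $\e>0$, such that:
\begin{enumerate}
\item[i)] $c\,n^{(p-1)/p^2}\le D_{p,\mathrm{tree}}(n)\le D_{p,1}(n)
\le C\,n^{(p-1)/p^2}$;
\item[ii)] if $2\le k<p$, then
$c\,n^{(p-k)/p^2}\le D_{p,k}(n)\le C_\e\,n^{(p-k)/p^2+\e}$;
\item[iii)] if $k=p$, then $c\log n\le D_{p,k}(n)\le C_\e\,n^{\e}$.
\end{enumerate}
The lower bounds hold for uniform measures on nodes of a graph.
\end{theorem}

Thus, for $\calW_2$, one critic loses a factor of order $n^{1/4}$, two critics lose
at least a factor of order $\log n$, and three critics lose only a constant.

\begin{remark}[No other objective helps]
Let $F$ be any function of two measures on $\R^k$. Suppose that
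$\sup_fF(f_\sharp\mu,f_\sharp\nu)$, taken over $1$-Lipschitz $f$, is within
constant factors of $\calW_p(\mu,\nu)$ on every space. Taking $X=\R^k$ and the
identity map gives $F\le C\,\calW_p$. Hence $\calL_p^{\R^k}$ is equivalent to
$\calW_p$ as well, which forces $k>p$. The same argument rules out one tree-valued
critic.
\end{remark}

The obstruction is already present in low-dimensional Euclidean spaces.

\begin{corollary}[Euclidean spaces]\label{cor:euclid}
On $X=\R^m$, the ratio $\calW_p/\calL_p^{\R^k}$ is bounded if and only if
\[
k\ge\min\{m,\lfloor p\rfloor+1\}.
\]
If $m\ge2$, the ratio $\calW_p/\calL_p^{\mathrm{tree}}$ is unbounded.
\end{corollary}

We next show that the error in Theorem~\ref{thm:eps} cannot be removed. Accuracy
$\e$ needs $\Omega_p(\e^{-1/2})$ critics.

\begin{proposition}[No exact formula]\label{prop:noexact}
There is $c>0$, depending only on $p$, such that for every $k$ there are distinct
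measures on $4k$ points with $\calL_p^{\R^k}\le(1-c\,k^{-2})\,\calW_p$.
\end{proposition}

Finally, for a probability measure $\mu$, let $\mathsf T(\mu)\in[0,\infty]$ be the
least constant in Talagrand's inequality
$\calW_2^2(\nu,\mu)\le\mathsf T(\mu)\,\mathrm{KL}(\nu\,|\,\mu)$, required for all
probability measures $\nu$. This inequality is equivalent to dimension-free
Gaussian concentration \citep{gozlan2009}. Its order-one analogue is decided by
the laws of single Lipschitz functions \citep{bobkov1999}. At order two, the laws
of triples suffice.

\begin{corollary}[Talagrand's inequality]\label{cor:T2}
There is a universal constant $C$ such that, for every probability measure $\mu$
on $X$,
\[
\sup_f\mathsf T(f_\sharp\mu)\le\mathsf T(\mu)\le C\sup_f\mathsf T(f_\sharp\mu),
\]
where $f$ ranges over the $1$-Lipschitz maps from $X$ to $\R^3$.
\end{corollary}

\section{CONCLUSION}\label{sec:conclusion}

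We have shown that Lipschitz critics capture optimal transport of every order
$p>1$ up to a constant factor, for balanced and unbalanced measures. The least
number of critics is $\lfloor p\rfloor+1$ with values in the line, and two with
values in trees. These results are structural: the optimization over $f$ in
Corollary~\ref{cor:KR} need not be concave, and we give no algorithm for it. For
$2\le k\le p$, our bounds on the loss are sharp only up to a factor $n^{o(1)}$.

\appendix

\section{PROOFS AND ADDITIONAL THEORETICAL RESULTS}\label{app:proofs}

We first establish four auxiliary lemmas, and then prove the statements of the
main text in order. The standard facts that we quote are collected in
\S\ref{app:review}.

\paragraph{Notations.} We write $\alpha\Let1/p\in(0,1)$.

\subsection{Further Theoretical Results}

\subsubsection{Lipschitz Selection in a Tree}

The following lemma is a form of the classical extension argument of
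\citet{aronszajn1956}.

\begin{lemma}\label{lm:select}
Let $(K_x)_{x\in X}$ be nonempty compact connected subsets of a tree $T$, with
$\dist(K_x,K_y)\le\Lambda\,d(x,y)$ for all $x,y$. Then there is a
$\Lambda$-Lipschitz map $f:X\to T$ with $f(x)\in K_x$ for all $x$.
\end{lemma}

\begin{proof}
Consider all families $K'_x\subset K_x$ that satisfy the same hypotheses, ordered
by inclusion. By compactness, the intersection of a chain of such families is
again such a family. Zorn's lemma therefore gives a minimal one.

Fix $x$, and let $N_y$ be the closed neighborhood of $K'_y$ of radius
$\Lambda d(x,y)$. In particular, $N_x=K'_x$. These sets are closed and convex. They
meet pairwise, because $T$ is geodesic and
$\dist(K'_y,K'_z)\le\Lambda d(x,y)+\Lambda d(x,z)$. By the Helly property and the
compactness of $N_x$, they all share a point. Replacing $K'_x$ by this point
preserves the hypotheses, so $K'_x$ is a singleton by minimality. These singletons
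define $f$.
\end{proof}

\subsubsection{H\"older Functions that Separate Intervals}

\begin{lemma}\label{lm:stairs}
Let $K\ge1$ and $0<\e\le1/8$. There is a family of $O_p(K\e^{-2}\log(K/\e))$
functions $g:\R\to\R$ with $|g(s)-g(t)|\le(1+\e)|s-t|^\alpha$ and the following
property. If two intervals $I,J$ are at distance $G>0$ and have lengths at most
$KG$, then some $g$ in the family satisfies
$\dist(g(I),g(J))\ge(1-3\e)G^\alpha$.
\end{lemma}

\begin{proof}
Let $M\Let\lceil2(K+1)\rceil$. Let $\theta$ be the continuous function of period
$2M+2$ that rises linearly from $0$ to $1$ on $[0,1]$, equals $1$ on $[1,M+1]$,
falls linearly on $[M+1,M+2]$, and equals $0$ on $[M+2,2M+2]$. Then
$|\theta(s)-\theta(t)|\le\min\{1,|s-t|\}$.

Put $\beta\Let\min\{\alpha,1-\alpha\}$, $\zeta\Let\e/(6M)$ and
$B\Let\zeta^{-2/\beta}$. For each integer power $\ell_0$ of $1+\e$ in $[1,B)$ and
each offset $o\in\e\Z\cap[0,2M+2)$, define
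\[
g(t)\Let\sum_{m\in\Z}\ell_m^\alpha\,\big[\theta(t/\ell_m-o)-\theta(-o)\big],
\qquad\ell_m\Let\ell_0B^m.
\]
There are $O(\e^{-1}\log B)\cdot O(M/\e)$ such functions, as required.

$\bullet$ \emph{Upper bound.} Between two points at distance $\delta>0$, the
$m$-th term changes by at most
\[
\ell_m^\alpha\min\{1,\delta/\ell_m\}\le
\delta^\alpha B^{-\beta|\log_B(\ell_m/\delta)|}.
\]
The numbers $\log_B(\ell_m/\delta)$ form a translate of $\Z$. Hence these bounds
sum to at most
$\delta^\alpha\big(1+2\sum_{i\ge0}\zeta^{2i+1}\big)\le(1+\e)\delta^\alpha$. As all
terms vanish at $0$, this also proves convergence.

$\bullet$ \emph{Separation.} Let $[s,s+G]$ be the gap between $I$ and $J$.
Consecutive numbers of the form $\ell_0B^m$ have ratio at most $1+\e$. So we can
choose $\ell_0$ and $m$ such that $\ell\Let\ell_m$ lies in $[(1-2\e)G,(1-\e)G]$.
Next choose $o$ so that a rising piece of the $m$-th term starts in $[s,s+\e\ell]$.
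This piece lies inside the gap. The two flat pieces next to it have length
$M\ell\ge(K+1)G$, so one contains $I$ and the other contains $J$.

Therefore the $m$-th term changes by exactly $\ell^\alpha$ between any point of
$I$ and any point of $J$. Two such points are at distance at most
$(2K+1)G\le2M\ell$, so the other terms change in total by at most
\[
\ell^\alpha\sum_{i\ge1}\big(B^{-i\alpha}+2MB^{-i(1-\alpha)}\big)
\le6M\zeta^2\ell^\alpha\le\e\,\ell^\alpha.
\]
Thus $\dist(g(I),g(J))\ge(1-\e)\ell^\alpha\ge(1-3\e)G^\alpha$.
\end{proof}

\subsubsection{Packing at the Critical Exponent}

Points that are $1$-separated can fill a cube with positive density. The next
lemma shows that a stronger separation costs a logarithm in each direction. It is
a quantitative relative of the endpoint results of \citet{besicovitch1961} and
\citet{bates1993}; see \S\ref{app:discussion}.

\begin{lemma}\label{lm:packing}
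Let $k\ge2$, and let $z_0,z_1,\dots$ be a finite sequence in $\R^k$ with
$|z_i-z_j|^k\ge|i-j|$ for all $i,j$. Then every cube of side $s\ge2$ contains at
most $C_k(s/\log s)^k$ of these points.
\end{lemma}

\begin{proof}
All constants in this proof depend only on $k$.

\emph{Step 1: extending the index.} Set
\[
\delta(x)\Let\min_i|x-z_i|,\qquad U(x)\Let\min_j\big[j+2^k|x-z_j|^k\big].
\]
Since $i-j\le|z_i-z_j|^k\le2^k|x-z_i|^k+2^k|x-z_j|^k$, we have
\begin{equation}\label{eq:Uclose}
|U(x)-i|\le2^k|x-z_i|^k\qquad\text{for all }i\text{ and }x.
\end{equation}
Let $j$ attain the minimum in $U(x)$, and write $r=|x-z_j|$ and
$\delta=\delta(x)$. Comparing with a point $z_i$ nearest to $x$ gives
$(2r)^k\le i-j+(2\delta)^k\le(r+\delta)^k+(2\delta)^k$. Hence $2r\le r+3\delta$,
that is, $r\le3\delta$. The locally Lipschitz function $U$ therefore satisfies
$|\nabla U|\le C\delta^{k-1}$ almost everywhere.

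\emph{Step 2: an extremal cube.} For a half-open dyadic cube $Q$ of side $2^m$
with $m\ge1$, let $N(Q)$ be the number of points in it. Choose $Q_0$ to maximize
$N(Q)\,m^k2^{-mk}$. Let $M$ be the maximum, let $2^m$ now denote the side of
$Q_0$, and let $\lambda\Let N(Q_0)2^{-mk}=M/m^k$. A cube of side $s$ is covered by
$2^k$ dyadic cubes with side in $(s,2s]$, so it suffices to show $M\le C$.

The points are $1$-separated, so $\lambda\le1$ and $M\le m^k$. We may thus assume
that $m$ is large. We may also assume $M\ge1$, so that $\lambda\ge m^{-k}$. By
maximality,
\begin{equation}\label{eq:density}
N(Q)\le4^k\lambda\,\mathrm{vol}(Q)\quad
\text{for every dyadic cube $Q$ of side at least }2^{m/4}.
\end{equation}
Let $c_0\Let(10(2^k+1))^{-1/k}$, and let $\tau$ be the power of two with
$c_0\lambda^{1/k}/2<\tau\le c_0\lambda^{1/k}$. For large $m$, we have
$\tau\ge2^{-m/4}$.

\emph{Step 3: one scale.} Fix an integer $j\in[m/2,m]$, and put $\ell=2^j$ and
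$w=\tau\ell\ge2^{m/4}$. Call a dyadic cube $Q\subset Q_0$ of side $\ell$
\emph{heavy} if $N(Q)\ge\lambda\ell^k/2$. The heavy cubes contain at least half of
the points in $Q_0$. By \eqref{eq:density}, their total volume is at least
$\mathrm{vol}(Q_0)/(2\cdot4^k)$.

Let $Q$ be heavy and $N=N(Q)$; then $N\ge20$ because $m$ is large. Let $t$ be the
$\lceil N/2\rceil$-th smallest index of a point in $Q$. Call the
$\lceil N/4\rceil$ points of $Q$ with the smallest indices \emph{low}, and those
with the largest indices \emph{high}. Their indices differ from $t$ by at least
\[
N/4-1\ge N/5\ge\lambda\ell^k/10\ge(2^k+1)w^k.
\]
Let $Q^-$ (resp.\ $Q^+$) be the union of the dyadic cubes of side $w$ that contain
a low (resp.\ high) point. By \eqref{eq:density}, each of $Q^\pm$ has volume at
least $\ell^k/(8\cdot4^k)$. By \eqref{eq:Uclose}, we have $U\le t-w^k$ on $Q^-$
and $U\ge t+w^k$ on $Q^+$. Also $\delta\le w$ on both sets.

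Let $v$ be the product of $U-t$ truncated to $[-w^k,w^k]$ and $2-\delta/w$
truncated to $[0,1]$. Then $v=\pm w^k$ on $Q^\pm$. The second factor varies only
where $w\le\delta\le2w$, so Step~1 gives
$|\nabla v|\le C\delta^{k-1}\mathbf 1_{\{\delta\le2w\}}$ almost everywhere. Writing
$v_Q$ for the mean of $v$ on $Q$, the $L^1$ Poincar\'e inequality on a cube yields
\[
c\,w^k\ell^k\le\int_Q|v-v_Q|\le C\ell\int_Q|\nabla v|
\le C'\ell\int_Q\delta^{k-1}\mathbf 1_{\{\delta\le2w\}}.
\]
Dividing by $\ell w^{k-1}$ and summing over the heavy cubes, we obtain
\begin{equation}\label{eq:onescale}
\int_{Q_0}(\delta/w)^{k-1}\mathbf 1_{\{\delta\le2w\}}
\ge c'\tau\,\mathrm{vol}(Q_0).
\end{equation}

\emph{Step 4: summing over scales.} As $j$ varies, $w$ runs through at least $m/2$
distinct powers of two. Since $k\ge2$, the integrands in \eqref{eq:onescale} sum
to at most $2^k$ at each point. Hence $\tau m\le C$, and
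$M=(\lambda^{1/k}m)^k\le(2\tau m/c_0)^k$ is bounded.
\end{proof}

\subsubsection{Transport along a Chain}

For $p>1$, mass that is common to two measures can act as a sequence of relays.
This idea is central to the constructions of \citet{andoni2018}. We use it to
bound the transport cost inside a target.

\begin{lemma}\label{lm:chain}
Let $y_0,\dots,y_n\in Y$ form a set of diameter at most $s$, where $s\ge2$, and
assume that $d_Y(y_{i-1},y_i)\le1$ for all $i$. Then
$\calW_p^p\big(\sum_{i<n}\delta_{y_i},\sum_{i>0}\delta_{y_i}\big)$ is at most
\begin{enumerate}
\item[i)] $2^p\lceil s\rceil$, if $Y$ is a tree;
\item[ii)] $2(s+1)^k$, if $Y=\R^k$;
\item[iii)] $2C_k(s/\log s)^k$, if $Y=\R^k$ and $k=p$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $V(i)$ be the least value of $\sum_ld_Y(y_{i_{l-1}},y_{i_l})^p$ over all
sequences of indices from $0$ to $i$. Then $V(0)=0$ and
$|V(i)-V(j)|\le d_Y(y_i,y_j)^p$. An optimal sequence for $V(n)$ can be taken
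without repetitions. Move each of its atoms to the next one, and leave all other
atoms in place. This coupling shows that the transport cost is at most $V(n)$.

i) The geodesic $[y_0,y_n]$ has length at most $s$, and it is covered by the
segments $[y_{i-1},y_i]$. So each of its points is within $1/2$ of some $y_i$. Cut
it into $\lceil s\rceil$ pieces of length at most $1$, and replace each cut point
by such a $y_i$. The resulting steps have length at most $2$, so
$V(n)\le2^p\lceil s\rceil$.

ii), iii) For each integer $0\le j\le V(n)/2$, let $i$ be the first index with
$V(i)\ge2j$, and set $z_j\Let y_i$. Consecutive values of $V$ differ by at most
$1$, so $V(i)<2j+1$. For $j\ne j'$, it follows that
\[
|z_j-z_{j'}|^p\ge2|j-j'|-1\ge|j-j'|.
\]
There are at least $V(n)/2$ points $z_j$. They are $1$-separated and lie in a cube
of side $s$, which proves ii). If $k=p$, then $k\ge2$ and Lemma~\ref{lm:packing}
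gives iii).
\end{proof}

\subsection{Detailed Proofs}

\subsubsection{Proof of Lemma~\ref{lm:reg}}

\begin{proof}
i) Taking $z=x$ gives $\varphi\le a$ and $b\le\psi$. For any $z,z'$, admissibility
gives $\varphi(z)-\psi(z')\le2^{p-1}[d(x,z)^p+d(x,z')^p]$. Since $A\ge2^p$, we
obtain
\begin{equation}\label{eq:gap}
\big[\psi(z')+A\,d(x,z')^p\big]-\big[\varphi(z)-A\,d(x,z)^p\big]
\ge\frac A2\big[d(x,z)^p+d(x,z')^p\big]\ge0.
\end{equation}
Hence $a\le b$. In particular, both functions are finite.

ii) Let $z$ and $z'$ attain $a(x)$ and $b(x)$ up to an error $\xi>0$. The left
side of \eqref{eq:gap} is then at most $2\rho(x)+2\xi$. So $d(x,z)^p$ and
$d(x,z')^p$ are at most $4(\rho(x)+\xi)/A$. Using $z'$ in the definition of
$b(y)$, we find
\[
b(y)-b(x)\le\xi+A\big[(d(x,z')+d(x,y))^p-d(x,z')^p\big].
\]
The bracket is nondecreasing in $d(x,z')$, so letting $\xi\to0$ gives the claim
for $b$. Using $z$ in the definition of $a(y)$ gives the claim for $a$ in the same
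way.

iii) By convexity, there is $C_\eta\ge1$ with
$(r+\delta)^p\le(1+\eta/2)r^p+C_\eta\delta^p$ for all $r,\delta\ge0$. Since
$Ar(x)^p=4\rho(x)$, part ii) gives
\[
a(x)-a(y)\le2\eta\rho(x)+AC_\eta d(x,y)^p,\qquad
b(x)-b(y)\le2\eta\rho(y)+AC_\eta d(x,y)^p.
\]
Average these two inequalities, and then exchange $x$ and $y$.

iv) For any $z,z'$, the triangle inequality and convexity with weights
$\e,1-2\e,\e$ give
\[
\varphi(z)-\psi(z')\le
\e^{1-p}d(z,x)^p+(1-2\e)^{1-p}d(x,y)^p+\e^{1-p}d(y,z')^p.
\]
Subtract $A\,d(z,x)^p+A\,d(y,z')^p$ and take the supremum over $z$ and $z'$.
\end{proof}

\subsubsection{Proof of Proposition~\ref{prop:sobolev}}

\begin{proof}
For the upper bound, we use the Hamilton--Jacobi argument from dynamic transport
\citep{benamou2000}. Let $(a,b)\in\mathbb S_p$, and let $(x_t)_{t\in[0,1]}$ be a
shortest path from $x$ to $y$ with constant speed $\delta=d(x,y)$. Put
$R_t=(b(x_t)-a(x_t))^{1/p}$. For almost every $t$,
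\[
\frac{\dd}{\dd t}\big[(1-t)a(x_t)+t\,b(x_t)\big]
\ge R_t^p-\delta R_t^{p-1}\ge-\delta^p.
\]
Integration shows that $(a,b)$ is admissible. Lowering $a$ and raising $b$
preserves admissibility, so \eqref{eq:ETdual} gives the upper bound.

Conversely, take $(\varphi,\psi)$ as in \eqref{eq:ETdual}, and apply
Lemma~\ref{lm:reg} with $A=2^p$. Since $\G$ is compact, $a$ and $b$ are a supremum
and an infimum of uniformly Lipschitz functions, so they are Lipschitz. Apply part
ii) of the lemma on both sides of a point of differentiability. This gives
\[
\max\{|a'|,|b'|\}\le Ap\,r^{p-1}=2p\,(4\rho)^{1/p'}\le4p\,(b-a)^{1/p'}.
\]
Hence $(ca,cb)\in\mathbb S_p$ for $c=(4p)^{-p}$. As $c\le1$ and $w_1,w_2\ge0$, we
have $\min\{ca,w_1\}\ge c\varphi$ and $\max\{cb,-w_2\}\le c\psi$. This proves the
lower bound. For $\calW_p^p$, use \eqref{eq:Kdual} instead of \eqref{eq:ETdual}.
\end{proof}

\subsubsection{Proof of Lemma~\ref{lm:targets}}

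\begin{proof}
It suffices to find a curve for which $d_Y(\Gamma(s),\Gamma(t))$ lies between two
positive multiples of $|s-t|^\alpha$. A linear change of time then gives
\eqref{eq:curve}. Part i) is Assouad's theorem, recalled in \S\ref{app:review},
applied to $\R^{\lfloor p\rfloor+1}\subset\R^k$.

For ii), choose $B\ge2$ with
$\sum_{i\ge1}(B^{-i\alpha}+B^{-i(1-\alpha)})\le1/2$, and let
\[
H(t)\Let\sum_{m\in\Z}B^{m\alpha}\dist(B^{-m}t,\Z).
\]
Over a distance $\delta$, the $m$-th term changes by at most
$B^{m\alpha}\min\{1/2,\delta B^{-m}\}$. Summing two geometric series shows that
$H$ is well defined and $\alpha$-H\"older.

Given an interval of length $\delta>0$, let $m$ be the largest integer with
$2B^m\le\delta$. The interval contains $[jB^m,(j+\frac12)B^m]$ for some $j\in\Z$.
Between these two endpoints, the $m$-th term changes by $B^{m\alpha}/2$. By the
choice of $B$, the other terms change in total by at most $B^{m\alpha}/4$. Since
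$B^m>\delta/(2B)$, the oscillation of $H$ on the interval is comparable to
$\delta^\alpha$.

Let $T_H$ and $T_{-H}$ be the trees coded by $H$ and $-H$ (see
\S\ref{app:review}). Let $\Gamma(t)\in T_H\times T_{-H}$ be the pair of classes of
$t$. The claim follows from the identity
\[
d_H(s,t)+d_{-H}(s,t)=2\Big(\max_{[s,t]}H-\min_{[s,t]}H\Big).\qedhere
\]
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
i) For $z,z'\in Y$ and $s,t\in\R$, the lower bound in \eqref{eq:curve} and
convexity give
\[
s-t\le3^{1-p}d_Y(\Gamma(s),\Gamma(t))^p
\le d_Y(\Gamma(s),z)^p+d_Y(z,z')^p+d_Y(z',\Gamma(t))^p.
\]
Rearranging and optimizing over $s$ and $t$ shows that $\Phi$ and $\Psi$ are
finite, with
\begin{equation}\label{eq:PhiPsi}
\Phi(z)-\Psi(z')\le d_Y(z,z')^p.
\end{equation}
This proves i).

ii) Let $A\ge2^p$, and take $a,b,u,\rho$ from Lemma~\ref{lm:reg}. Put
\[
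\eta\Let\frac1{2L^p},\qquad\Lambda\Let L\,(AC_\eta)^{1/p}\ge1,\qquad
J_x\Let\big[u(x)-\eta\rho(x),\,u(x)+\eta\rho(x)\big].
\]
By part iii) of that lemma, $\dist(J_x,J_y)\le AC_\eta d(x,y)^p$.

Let $\Gamma_i$ be a coordinate of $\Gamma$. The sets $\Gamma_i(J_x)$ are compact
connected subsets of a tree. By the upper bound in \eqref{eq:curve},
\[
\dist(\Gamma_i(J_x),\Gamma_i(J_y))\le L\dist(J_x,J_y)^{1/p}\le\Lambda\,d(x,y).
\]
Lemma~\ref{lm:select} gives a $\Lambda$-Lipschitz map $f_i$ with
$f_i(x)\in\Gamma_i(J_x)$. Together, these coordinates form a $\Lambda$-Lipschitz
map $f:X\to Y$.

Every point of $J_x$ is within $\eta\rho(x)$ of $u(x)$. Applying \eqref{eq:curve}
in each coordinate, we get
$d_Y(f(x),\Gamma(u(x)))^p\le L^p\eta\rho(x)=\rho(x)/2$. Now take $t=u(x)$ in the
definitions of $\Phi$ and $\Psi$. We obtain
\begin{equation}\label{eq:margin}
\Phi\circ f\ge u-\frac\rho2=a+\frac\rho2\ge\varphi,\qquad
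\Psi\circ f\le u+\frac\rho2=b-\frac\rho2\le\psi.
\end{equation}

Finally, fix $A=2^p$ and set $\kappa\Let\Lambda^{-p}$. The pair
$(\kappa\varphi,\kappa\psi)$ is admissible for the metric $d/\Lambda$. The above
construction, applied to this pair and this metric, gives a map that is
$1$-Lipschitz for $d$ and satisfies ii).
\end{proof}

\subsubsection{Proof of Corollary~\ref{cor:KR}}

\begin{proof}
The functions $\Phi$ and $\Psi$ are semicontinuous, hence Borel. Their definitions
and \eqref{eq:PhiPsi} give $|\Phi(z)|,|\Psi(z)|\le d_Y(z,\Gamma(0))^p$. So the
integrals in the statement are finite. The upper bounds follow from
Theorem~\ref{thm:main}~i) and weak duality.

For the lower bounds in i), take a pair as in \eqref{eq:Kdual} and the map $f$
from Theorem~\ref{thm:main}~ii). The objective at $f$ is at least
$\kappa\big(\int\varphi\,\dd\mu-\int\psi\,\dd\nu\big)$. Moreover,
\eqref{eq:PhiPsi} gives
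\begin{equation}\label{eq:pointwise}
\kappa\,[\varphi(x)-\psi(y)]\le d_Y(f(x),f(y))^p,
\end{equation}
so \eqref{eq:weak} yields the bound on $\calL_p^Y$.

For ii), take a pair as in \eqref{eq:ETdual}. Since $\kappa\le1$ and
$w_1,w_2\ge0$, we have $\kappa\varphi\le\min\{\Phi\circ f,w_1\}$ and
$\max\{\Psi\circ f,-w_2\}\le\kappa\psi$. It remains to integrate and take the
supremum.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:eps}}

\begin{proof}
We prove the statement with $1-6\e$ in place of $1-\e$, for $\e\le1/12$. Let
$A\Let\max\{2^p,\e^{1-p}\}$, and take $a,b,\rho$ from Lemma~\ref{lm:reg}. The
intervals $I_x\Let[a(x),b(x)]$ have length $2\rho(x)$. We use two groups of
critics.

The construction in \S\ref{app:main}, with this $A$ and
$Y=\R^{\lfloor p\rfloor+1}$, gives a $\Lambda$-Lipschitz map satisfying
\eqref{eq:margin}, where $\Lambda^p=O_p(\e^{1-p})$. Divide it by $\Lambda$, and
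call the result $f^0$. Its coordinates form the first group.

Let $g$ belong to the family of Lemma~\ref{lm:stairs} with $K\Let4\Lambda^p$. By
Lemma~\ref{lm:reg}~iv),
\[
\dist(g(I_x),g(I_y))\le(1+\e)\dist(I_x,I_y)^\alpha
\le\frac{1+\e}{1-2\e}\,d(x,y).
\]
Select a point of each $g(I_x)$ by Lemma~\ref{lm:select}, and multiply by
$(1-2\e)/(1+\e)$. This gives a $1$-Lipschitz critic $f^g$. These
$O_p(\e^{-p-1}\log(1/\e))$ critics form the second group.

Fix $x,y$ with $\varphi(x)>\psi(y)$; for other pairs there is nothing to prove.
Then $I_x$ and $I_y$ are at distance
$G\Let a(x)-b(y)\ge\varphi(x)-\psi(y)$. We distinguish two cases.

$\bullet$ One of $I_x,I_y$ is longer than $KG$. By \eqref{eq:PhiPsi} and
\eqref{eq:margin},
\[
\Lambda^p|f^0(x)-f^0(y)|^p\ge G+\frac{\rho(x)+\rho(y)}2\ge\frac{KG}4=\Lambda^pG.
\]

$\bullet$ Both have length at most $KG$. By Lemma~\ref{lm:stairs}, some $g$
satisfies
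\[
|f^g(x)-f^g(y)|\ge\frac{(1-2\e)(1-3\e)}{1+\e}\,G^\alpha\ge(1-6\e)G^\alpha.
\]

This proves the pointwise inequality. The bound on $\calL_p^{\R^k}$ follows from
\eqref{eq:Kdual} and \eqref{eq:weak}.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:sharp}}\label{app:sharp}

\begin{proof}
Since $\R$ is a tree, $D_{p,\mathrm{tree}}\le D_{p,1}$.

$\bullet$ \emph{Lower bounds.} All ratios are at least $1$, so we may assume that
$n$ is large, and we may use $n+1$ points. Consider the complete graph on
$\{0,\dots,n\}$ with edge lengths $|i-j|^{1/p}$. By subadditivity, these lengths
are also the graph distances between nodes. Let $\mu=\sum_{i<n}\delta_i$ and
$\nu=\sum_{i>0}\delta_i$. Every coupling $\gamma$ has cost
$\int|i-j|\,\dd\gamma\ge\int(j-i)\,\dd\gamma=n$. Thus $\calW_p^p(\mu,\nu)\ge n$.

For a $1$-Lipschitz map $f$, Lemma~\ref{lm:chain} applies to $y_i=f(i)$ with
$s=n^{1/p}$. Hence $\calW_p^p(f_\sharp\mu,f_\sharp\nu)$ is $O(n^{1/p})$ for a
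tree, $O(n^{k/p})$ for $\R^k$, and $O(n/(\log n)^p)$ for $\R^k$ with $k=p$. Taking
ratios and $p$-th roots gives the three lower bounds.

$\bullet$ \emph{Upper bounds.} We reduce to a smaller order $q<p$. If $k=1$, let
$q=1$; otherwise let $1<q<k$ be arbitrary. In both cases, every pair
$(\tilde\varphi,\tilde\psi)$ that is admissible of order $q$ has a $1$-Lipschitz
map $f$ into $\R^k$ with
\begin{equation}\label{eq:orderq}
\tilde\varphi(x)-\tilde\psi(y)\le C_0\,|f(x)-f(y)|^q,
\end{equation}
where $C_0$ depends only on $q$. For $q>1$, this is \eqref{eq:pointwise}. For
$q=1$, take $f(x)=\inf_y[\tilde\psi(y)+d(x,y)]$, which lies between
$\tilde\varphi$ and $\tilde\psi$.

Real Lipschitz functions extend from subsets with the same constant. We may
therefore assume that $X$ is the union of the two supports. Let $(\varphi,\psi)$
be optimal in \eqref{eq:Kdual}. List the values of $\varphi$ and $\psi$ as
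$t_0<\dots<t_N$, where $N<2n$. Put
\[
\ell_j\Let t_j-t_{j-1},\qquad\vartheta\Let q/p<1,\qquad
M\Let\lceil n^{1-\vartheta}\rceil.
\]
Group the indices $j$ by the value of $h=\lfloor\log_2\ell_j\rfloor$. List each
group in increasing order of $j$, and mark every $M$-th index, starting at a
uniformly random position in $\{1,\dots,M\}$. Each index is marked with
probability $1/M$. Define two nondecreasing functions on $\{t_0,\dots,t_N\}$ by
\[
\sigma(t_i)\Let\sum_{j\le i,\ j\text{ marked}}\ell_j,\qquad
\tau(t_i)\Let\sum_{j\le i,\ j\text{ marked}}\ell_j^\vartheta.
\]

Consider a block of consecutive indices with $\sum_j\ell_j=\ell$. If group $h$ has
$n_h\ge1$ indices in the block, then $2^h\le\ell$, and at most $n_h/M+1$ of them
are marked. By H\"older's inequality, the increment of $\tau$ over the block is at
most
\[
\sum_{h:\,n_h\ge1}\Big(\frac{n_h}M+1\Big)2^{(h+1)\vartheta}
\le\frac2M\sum_j\ell_j^\vartheta+\frac{2\ell^\vartheta}{1-2^{-\vartheta}}
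\le\Big(\frac{2(2n)^{1-\vartheta}}M+\frac2{1-2^{-\vartheta}}\Big)\ell^\vartheta
\le C_1\ell^\vartheta,
\]
where $C_1$ depends only on $\vartheta$. For every outcome of the marking, the
pair $(\tau\circ\varphi,\tau\circ\psi)/C_1$ is therefore admissible of order $q$.
Let $f$ be the map that \eqref{eq:orderq} gives for this pair.

Since $\sum\ell_j\le(\sum\ell_j^\vartheta)^{1/\vartheta}$, whenever
$\varphi(x)>\psi(y)$ we have
\[
\sigma(\varphi(x))-\sigma(\psi(y))
\le\big[\tau(\varphi(x))-\tau(\psi(y))\big]^{1/\vartheta}
\le C_2\,|f(x)-f(y)|^p,\qquad C_2\Let(C_0C_1)^{1/\vartheta}.
\]
For all other pairs $x,y$, the left side is nonpositive. By \eqref{eq:weak},
\[
\int\sigma\circ\varphi\,\dd\mu-\int\sigma\circ\psi\,\dd\nu
\le C_2\,\calL_p^{\R^k}(\mu,\nu)^p.
\]
Now $\mathbb E\,\sigma(t_i)=(t_i-t_0)/M$, and the masses are equal. So the left
side has expectation $\calW_p^p(\mu,\nu)/M$. We conclude that
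$D_{p,k}(n)\le(C_2M)^{1/p}=O(n^{(p-q)/p^2})$. This gives i). Choosing $q$ close to
$k$ gives ii) and iii).
\end{proof}

\subsubsection{Proof of Corollary~\ref{cor:euclid}}

\begin{proof}
The choice of norm on $\R^m$ affects only the constants. If $k\ge m$, use the
coordinate functions. If $k>p$, use Corollary~\ref{cor:KR}.

Now let $k<m$ and $k\le p$. If $k=p$, put $q=p$; otherwise choose
$k<q<\min\{p,m\}$. In both cases $1<q<m$ and $q\le p$. Assouad's theorem gives
points $x_0,\dots,x_n\in\R^m$ with
\[
|i-j|^{1/q}\le|x_i-x_j|\le L|i-j|^{1/q},
\]
where $L$ does not depend on $n$. Let $\mu=\sum_{i<n}\delta_{x_i}$ and
$\nu=\sum_{i>0}\delta_{x_i}$. Since $|x_i-x_j|^p\ge|i-j|$, we have
$\calW_p^p(\mu,\nu)\ge n$ as in \S\ref{app:sharp}.

Let $f$ be $1$-Lipschitz, and divide the metric of its target by $L$. Then
Lemma~\ref{lm:chain} applies to the points $f(x_i)$ with $s=n^{1/q}$. It gives
$\calW_p^p(f_\sharp\mu,f_\sharp\nu)=o(n)$, uniformly in $f$. For tree-valued
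critics, use the same argument with $1<q<\min\{p,2\}$.
\end{proof}

\subsubsection{Proof of Proposition~\ref{prop:noexact}}

\begin{proof}
Let $N=2k$. On the points $x_1,\dots,x_N,y_1,\dots,y_N$, set
\[
d(x_i,y_j)\Let\Big(1+\frac{i-j}{4N}\Big)^{1/p},\qquad
d(x_i,x_j)=d(y_i,y_j)\Let\frac34\quad\text{for }i\ne j.
\]
All nonzero distances lie in $[3/4,5/4]$, so $d$ is a metric. Every coupling of
$\mu=\sum_i\delta_{x_i}$ and $\nu=\sum_i\delta_{y_i}$ has cost $N$.

Let $g$ be a real $1$-Lipschitz function and $e_i\Let g(x_i)-g(y_i)$. For
$i\ne j$, we have $|e_i-e_j|\le3/2$. The function $t^{1/p}$ is strongly concave on
$[3/4,5/4]$, so also
\[
|e_i+e_j|\le d(x_i,y_j)+d(x_j,y_i)\le2-2c_1/N^2,
\]
where $c_1\in(0,1/4]$ depends only on $p$. Thus $|e_i|+|e_j|\le2-2c_1/N^2$, and at
most one index has $|e_i|>1-c_1/N^2$.

For a $1$-Lipschitz map $f$ into $\R^k$, at least $N-k=N/2$ indices therefore
satisfy $|f(x_i)-f(y_i)|\le1-c_1/N^2$. Matching $f(x_i)$ with $f(y_i)$ gives
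$\calW_p^p(f_\sharp\mu,f_\sharp\nu)\le N\big(1-c_1/(2N^2)\big)$. Taking $p$-th
roots completes the proof.
\end{proof}

\subsubsection{Proof of Corollary~\ref{cor:T2}}

\begin{proof}
Suppose that $\nu'$ has density $g$ with respect to $f_\sharp\mu$. Then
$\nu\Let(g\circ f)\mu$ satisfies $f_\sharp\nu=\nu'$ and
$\mathrm{KL}(\nu\,|\,\mu)=\mathrm{KL}(\nu'\,|\,f_\sharp\mu)$. Since $f$ does not
increase $\calW_2$, we get $\mathsf T(f_\sharp\mu)\le\mathsf T(\mu)$.

Conversely, push-forwards do not increase relative entropy. By
Corollary~\ref{cor:KR} with $p=2$ and $Y=\R^3$,
\[
\kappa\,\calW_2^2(\nu,\mu)\le\sup_f\calW_2^2(f_\sharp\nu,f_\sharp\mu)
\le\Big[\sup_f\mathsf T(f_\sharp\mu)\Big]\mathrm{KL}(\nu\,|\,\mu).\qedhere
\]
\end{proof}

\section{FURTHER RESULTS AND DISCUSSIONS}

\subsection{Brief Reviews}\label{app:review}

\begin{itemize}
\item \textbf{Real trees.} A real tree is a metric space in which any two points
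are joined by a unique arc, and this arc is a geodesic. Its connected subsets are
convex, and so are their closed neighborhoods. It has the \emph{Helly property}:
finitely many convex subsets that meet pairwise have a common point.

\item \textbf{The tree coded by a function.} For a continuous $H:\R\to\R$, the
formula
\[
d_H(s,t)\Let H(s)+H(t)-2\min_{[s,t]}H\qquad(s\le t)
\]
defines a pseudometric, and its metric quotient $T_H$ is a separable real tree.
This is \citet[Theorem~2.1]{duquesne2005} for nonnegative, compactly supported
functions on $[0,\infty)$ that vanish at $0$. On any compact interval, $H$ agrees
with such a function up to a translation and an additive constant. Hence $T_H$ is
an increasing union of compact real trees.

\item \textbf{Assouad's curves \citep[\S4]{assouad1983}.} For every real $q>1$ and
every integer $k>q$, there are a curve $\Gamma:\R\to\R^k$ and constants $c,C>0$
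such that
\[
c\,|s-t|^{1/q}\le|\Gamma(s)-\Gamma(t)|\le C\,|s-t|^{1/q}\qquad\forall s,t\in\R.
\]
The statement on $\R$ follows from the one on $[0,1]$ by rescaling and the
Arzel\`a--Ascoli theorem. It is also obtained by restricting the embedding of the
Grushin plane of \citet{romney2017} to its singular line.
\end{itemize}

\subsection{Further Discussions}\label{app:discussion}

\paragraph{About the threshold $k>p$.} By \eqref{eq:PhiPsi}, we have
$\Phi(\Gamma(t))=\Psi(\Gamma(t))=t$. So the output functions are nonconstant on a
connected set, although their increments there are bounded by the $p$-th power of
the distance. This is the phenomenon behind the example of \citet{whitney1935} of
a function that is not constant on an arc of critical points. In $\R^k$ with
$k\ge2$, it disappears at exponent $k$ \citep{besicovitch1961,bates1993}. The
number of critics at order $p$ is thus governed by the same threshold as the
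smoothness in Sard's theorem.

\paragraph{Other unbalanced problems.} The proof of Corollary~\ref{cor:KR} applies
to any dual objective $\mathcal J(\varphi,\psi)$ that is concave, nondecreasing in
$\varphi$, nonincreasing in $\psi$, and zero at $(0,0)$. Indeed,
Theorem~\ref{thm:main} then gives
\[
\mathcal J(\Phi\circ f,\Psi\circ f)\ge\mathcal J(\kappa\varphi,\kappa\psi)
\ge\kappa\,\mathcal J(\varphi,\psi).
\]
An example is transport with cost $d^p$ and Kullback--Leibler penalties on the
marginals, whose dual objective is
$\int(1-e^{-\varphi})\,\dd\mu+\int(1-e^{\psi})\,\dd\nu$ \citep{liero2018}.

\end{document}
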